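\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{indentfirst}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{pro}{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defi}{Definition}[section]

\newcommand{\Ds}{\mathcal{D}}
\newcommand{\Fs}{\mathcal{F}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\drm}{\mathrm{d}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\up}{\mathrm{up}}
\newcommand{\one}{\mathbf{1}}

\title{An Elementary Proof of the PAC Bounds for\\ Off-Policy Prediction in Contextual Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent This paper revisits PACOPP, the algorithm of Wan, Li and Wu for predicting the reward of a target policy from logged contextual bandit data. Their main result states that the prediction interval is probably approximately correct, and that its confidence and coverage are both close to nominal in finite samples. We give a short, self-contained proof that uses neither the Berry--Esseen theorem nor Hoeffding's inequality, and never estimates the calibration rank. It rests on a covariance identity and a comparison of two independent binomial variables. The original bounds follow with their stated constants, and the $n^{-1/2}$ remainder in the two-sided bound improves to an exponentially small one.
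\end{abstract}

\section{Introduction}\label{sec1}

A new treatment rule or recommendation strategy often has to be assessed before anyone is allowed to run it. The available evidence is then a log of contexts, actions and rewards generated by another policy. When individual outcomes matter, one would like to turn this log into a prediction interval (PI) for the reward under the new policy.

For contextual bandits, \citet{taufiq} and \citet{zhang} obtained such intervals by conformal prediction (CP), with coverage guaranteed on average over the log. \citet{wlw}, hereafter WLW, asked for coverage to hold for most logs, that is, for a probably approximately correct (PAC) interval. Their algorithm, PACOPP, combines rejection sampling with a threshold chosen by a binomial quantile. Its finite-sample guarantee has three parts, their Theorems 1--3: the miscoverage is at most $\epsilon$ with probability at least $1-\delta$; this probability exceeds $1-\delta$ by $O(n^{-1/2})$; and the miscoverage lies in $(\epsilon-\Delta,\epsilon]$ with probability at least $1-\delta-O(n^{-1/2})$.

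The first part is a form of the classical theorem on tolerance limits. The work lies in the other two. WLW apply the Berry--Esseen theorem at two different levels. They use Hoeffding's inequality to locate the calibration rank, again to control an auxiliary confidence level, and again to discard small sample sizes. We show that all of these steps can be dropped.

This paper makes two contributions.

(i) We prove all three parts from two binomial inequalities, each established in a few lines. The calibration rank enters only through the two inequalities that define it, and the random sample size only through its generating function.

(ii) The shorter proof gives stronger bounds. The excess confidence grows with the square root of the policy mismatch, where the original bound is linear, and the two-sided remainder decays exponentially in $n$.

Section \ref{sec2} fixes the notation and Section \ref{sec3} states the results, which are proved in the Appendix. The proof of the main theorem occupies Appendices \ref{pf-rs}--\ref{pf-main}. Section \ref{sec4} compares the bounds numerically, Section \ref{sec5} discusses earlier work and the origin of each ingredient, and Section \ref{sec6} concludes.

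\section{Problem Formulation}\label{sec2}

The log $\Ds=\{(S_i,A_i,R_i)\}_{i=1}^n$ consists of independent triples with context $S_i\sim P_S$, action $A_i\sim\pi_b(\cdot\mid S_i)$ and real reward $R_i\sim P_R(\cdot\mid S_i,A_i)$. Here $\pi_b$ is the behavior policy. An independent test triple is generated in the same way with a target policy $\pi_e$ in place of $\pi_b$, and $P^{\pi_e}$ denotes the law of $(S_{n+1},R_{n+1})$.

For a set-valued predictor $\hat C$, define the miscoverage
\[
L(\hat C)=P^{\pi_e}\{(s,r):r\notin\hat C(s)\}.
\]
This is a function of the realized predictor, so it depends on $\Ds$ and on any random numbers drawn by the algorithm.

\begin{defi}[\citealp{vovk,park20}]
Let $\epsilon,\delta\in(0,1)$. The predictor $\hat C$ is $(\epsilon,\delta)$-PAC if $\Pb[L(\hat C)\le\epsilon]\ge1-\delta$.
\end{defi}

\section{PACOPP and Its Guarantees}\label{sec3}

We recall the rejection sampling (RS) step, state the main theorem for a known behavior policy, and then turn to an estimated one.

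\subsection{RS Procedure}

Let $w(s,a)=\pi_e(a\mid s)/\pi_b(a\mid s)$, with $0/0=0$. As in WLW, assume that $B=\sup w$ is finite. Since $w(S_i,A_i)$ has mean one, $B\ge1$. Draw i.i.d.\ uniform variables $V_i$ on $[0,1]$, independent of the data, and accept the pair $(S_i,R_i)$ when $V_i\le w(S_i,A_i)/B$. Let $N$ be the number of accepted pairs. The following fact is classical (proof in Appendix \ref{pf-rs}).

\begin{pro}\label{pro-rs}
We have $N\sim\Bin(n,1/B)$. Given the set of accepted indices, the accepted pairs are i.i.d.\ with law $P^{\pi_e}$.
\end{pro}

\subsection{PACOPP with Known $\pi_b$}

{\bf Algorithm.} Fix $\gamma\in(0,1)$ and quantile levels with $\epsilon_\up-\epsilon_\lo=1-\epsilon$. After the RS step, Algorithm 1 of WLW proceeds as follows.

{\bf (1) Split.} Without looking at their values, reserve $M=\lceil\gamma N\rceil$ accepted pairs for calibration and relabel them $1,\dots,M$. The others form the training set.

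{\bf (2) Fit.} From the training set, compute estimates $\hat q_\lo,\hat q_\up$ of the conditional reward quantiles at the two levels. Put $\hat C_\tau(s)=[\hat q_\lo(s)-\tau,\hat q_\up(s)+\tau]$. Then $r\notin\hat C_\tau(s)$ exactly when the score
\[
h(s,r)=\max\{\hat q_\lo(s)-r,\ r-\hat q_\up(s)\}
\]
exceeds $\tau$.

{\bf (3) Calibrate.} Let $J\in\{0,\dots,M\}$ be the integer determined by
\begin{equation}\label{eq-J}
F_{\Bin(M,\epsilon)}(J-1)\le\delta<F_{\Bin(M,\epsilon)}(J),
\end{equation}
where $F$ denotes the distribution function. In the notation of WLW, $J=k(M,\epsilon,\delta)+1$. Return $\hat C_{\tilde\tau}$, where $\tilde\tau$ is the $J$-th largest of the scores $\tau_i=h(S_i,R_i)$, $i\le M$. If $J=0$, set $\tilde\tau=\infty$ and return $\Rb$.

\medskip
Write $L=L(\hat C_{\tilde\tau})$ and let
\[
\nu=\gamma n/B
\]
be the effective calibration size. The main theorem is the following (proof in Appendix \ref{pf-main}).

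\begin{thm}\label{thm-main}
For every $n\ge1$,
\begin{equation}\label{eq-a}
\Pb[L\le\epsilon]\ge1-\delta.
\end{equation}
If the calibration scores are almost surely distinct, then for every $\Delta\in(0,\epsilon)$ we also have
\begin{align}
\Pb[L\le\epsilon]&<1-\delta+\frac{1}{2\sqrt{\nu\epsilon(1-\epsilon)}}+2e^{-\nu/2},\label{eq-b}\\
\Pb[\epsilon-\Delta<L\le\epsilon]&\ge1-\delta-\frac{e^{-\nu\Delta^2}}{\delta}-2e^{-\nu/2}.\label{eq-c}
\end{align}
\end{thm}

Inequality \eqref{eq-a} is Theorem 1 of WLW. Their Theorems 2 and 3 follow from \eqref{eq-b} and \eqref{eq-c} by comparing the right-hand sides (Appendix \ref{pf-cor}).

\begin{cor}\label{cor-wlw}
Suppose that the calibration scores are almost surely distinct. For all $n\ge1$ and $\Delta\in(0,\epsilon)$,
\[
\Pb[L\le\epsilon]<1-\delta+\frac{C_1}{\sqrt n}
\qquad\text{and}\qquad
\Pb[\epsilon-\Delta<L\le\epsilon]>1-\delta-\frac{C_2}{\sqrt n},
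\]
where $m_0=\log_{1-\epsilon}\delta$, $m_1=\max\{m_0,\log(1/\delta)/(2\Delta^2)\}$ and
\begin{align*}
C_1&=\frac{7B}{\sqrt{\gamma\epsilon(1-\epsilon)}}+\sqrt{\lfloor m_0/\gamma\rfloor B}+\frac B2,\\
C_2&=\frac{7B}{\sqrt{\gamma(\epsilon-\Delta)(1-\epsilon+\Delta)}}
+\frac{(\sqrt{-2\log\delta}+1)B}{2\Delta\sqrt\gamma}
+(1-\delta)\Big(\sqrt{\lfloor m_1/\gamma\rfloor B}+\frac B2\Big).
\end{align*}
\end{cor}

The idea behind Theorem \ref{thm-main} is as follows. For continuous scores, $L$ is the $J$-th smallest of $M$ uniform variables, so $L\le u$ means that a $\Bin(M,u)$ count is at least $J$. At $u=\epsilon$, \eqref{eq-J} shows that the probability of this event is within one binomial atom of $1-\delta$. At $u=\epsilon-\Delta$, we multiply the probability by $F_{\Bin(M,\epsilon)}(J)$, which exceeds $\delta$. Both the atom and the product are small \emph{whatever the value of $J$}, by the next lemma (proof in Appendix \ref{pf-lem}).

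\begin{lem}\label{lem-bin}
Let $m\ge0$ and $j$ be integers, and write $X_u$ for a $\Bin(m,u)$ variable. For $0<u<v<1$,
\begin{align}
\Pb[X_u=j]&\le\frac1{2\sqrt{(m+1)u(1-u)}},\label{eq-atom}\\
\Pb[X_u\ge j]\;\Pb[X_v\le j]&\le\big(1-(v-u)^2\big)^m.\label{eq-prod}
\end{align}
\end{lem}

These bounds hold even at $m=0$, so they can be averaged over $M$ without truncation.

The same tools shorten the proof that PACOPP approaches the oracle interval. Let $q_\lo,q_\up$ be the true conditional quantiles under $P^{\pi_e}$, and put
\begin{align*}
T&=\max\{q_\lo(S_{n+1})-R_{n+1},\ R_{n+1}-q_\up(S_{n+1})\},\\
D_n&=\max\{|\hat q_\lo-q_\lo|(S_{n+1}),\ |\hat q_\up-q_\up|(S_{n+1})\}.
\end{align*}

\begin{thm}\label{thm-oracle}
Suppose that $D_n\to0$ in probability and that $\Pb[T>b]<\epsilon<\Pb[T>-b]$ for every $b>0$. Then the Lebesgue measure of the symmetric difference between $\hat C_{\tilde\tau}(S_{n+1})$ and $[q_\lo(S_{n+1}),q_\up(S_{n+1})]$ tends to zero in probability.
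\end{thm}

The proof is in Appendix \ref{pf-oracle}. This statement contains Theorem 5 of WLW. Their mean-square consistency assumption gives the first hypothesis by Markov's inequality. Their assumption that $T$ has positive density near zero gives the second, because $\Pb[T>0]\le\epsilon\le\Pb[T\ge0]$.

\subsection{PACOPP with Unknown $\pi_b$}

Algorithm 2 of WLW first splits the log into $\Ds_1$ and $\Ds_2$, with $|\Ds_2|=\lceil\gamma n\rceil$. It estimates $\pi_b$ on $\Ds_1$ and runs RS on both parts with $\hat w=\pi_e/\hat\pi_b$ and $\hat B=\sup\hat w$. The accepted pairs of $\Ds_1$ are used in step (2), and those of $\Ds_2$ in step (3). Let $\Eb_1$ denote expectation over a fresh behavior triple with $\Ds_1$ held fixed, and put
\[
\Delta_w=\Eb_1|\hat w-w|,\qquad \mu=\Eb_1\hat w,\qquad \hat\nu=\gamma n\mu/\hat B.
\]
The proof of Theorem \ref{thm-main} carries over (Appendix \ref{pf-unknown}).

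\begin{thm}\label{thm-unknown}
If $\hat B<\infty$ almost surely, the miscoverage $L$ of this algorithm satisfies $\Pb[L\le\epsilon+\Delta_w]\ge1-\delta$. If also the calibration scores are almost surely distinct, then for $\Delta\in(0,\epsilon)$,
\[
\Pb[\epsilon-\Delta-\Delta_w<L\le\epsilon+\Delta_w]\ge1-\delta-\Eb\big[\delta^{-1}e^{-\hat\nu\Delta^2}+2e^{-\hat\nu/2}\big].
\]
\end{thm}

Theorem 6 of WLW has a remainder $C/\sqrt n$ here, with $C$ unspecified. Ours is exponentially small when $\hat B/\mu$ is bounded by a constant. We claim no rate without control of this ratio.

\section{Numerical Comparison}\label{sec4}

The experiments of WLW use Gaussian policies with a common mean and variances $4$ and $1$, for which $B=2$. Table \ref{tab} evaluates the remainders in Corollary \ref{cor-wlw} and Theorem \ref{thm-main} for this value of $B$, with $\gamma=0.5$, $\epsilon=0.2$, $\delta=0.1$ and $\Delta=0.05$. The entries are values of the formulas; no simulation is involved. Both two-sided bounds are vacuous at $n=2000$, whereas only \eqref{eq-c} is informative at the two larger sizes.

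\begin{table}[ht]
\centering
\begin{tabular}{r|cc|cc}
&\multicolumn{2}{c|}{Excess confidence}&\multicolumn{2}{c}{Two-sided bound}\\
$n$&$C_1/\sqrt n$&remainder in \eqref{eq-b}&$C_2/\sqrt n$&remainder in \eqref{eq-c}\\\hline
$2000$&$1.27$&$0.056$&$4.11$&$2.87$\\
$8000$&$0.64$&$0.028$&$2.06$&$0.067$\\
$20000$&$0.40$&$0.018$&$1.30$&$3.7\times10^{-5}$
\end{tabular}
\caption{Remainder terms in the original and the new bounds.}\label{tab}
\end{table}

\section{Related Work}\label{sec5}

{\bf Off-policy prediction.}
The algorithm, and the statements that we reprove, are due to \citet{wlw}. Their calibration rule comes from \citet{park20}. \citet{park22} had combined it with rejection sampling \citep{vonneumann} to obtain the analogue of \eqref{eq-a} under covariate shift. More recently, \citet{pournaderi} gave elementary two-sided exponential bounds under covariate shift. Those concern a different procedure, a weighted quantile at an explicitly inflated level, and do not include a counterpart of \eqref{eq-b}.

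{\bf Conformal prediction.}
The representation of coverage as a uniform order statistic goes back to \citet{wilks} and \citet{scheffe}. For its use in split CP, see \citet[Proposition 2b]{vovk}, \citet{hulsman}, \citet[Section 4.1]{abb} and \citet{ramos}. Our proof of \eqref{eq-a} is this classical argument, and we claim no novelty for it. The representation gives the law of the coverage for a given rank and sample size. For PACOPP the rank is implicit and the sample size is random. Our contribution is the treatment of these two difficulties, which account for most of the original proof.

{\bf Binomial inequalities.}
Both parts of Lemma \ref{lem-bin} use known devices. The covariance identity behind \eqref{eq-atom} is a form of de Moivre's mean deviation formula \citep{diaconis}. Combining it with the Cauchy--Schwarz inequality is the usual way to bound the total influence of a monotone Boolean function \citep{odonnell}. \citet{baillon} give sharp bounds on atoms in terms of the standard deviation. Inequality \eqref{eq-prod} is the exponential moment method of \citet{chernoff} applied to a difference of independent variables. Bounding a product of two tails in this way is familiar from concentration of measure \citep{ledoux}. None of these works is needed to check our proofs.

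\section{Conclusion}\label{sec6}

We have derived the finite-sample guarantees of PACOPP, under the original hypotheses and with smaller remainders, from two elementary inequalities that are uniform in the calibration rank. The proof uses only that the calibration scores are conditionally i.i.d.\ and that $\Eb(1-y)^M\le e^{-\nu y}$ for $0\le y<1$. It therefore applies to any real-valued score and to any subsampling scheme with these two properties.

\appendix
\section{Proofs of the Main Results}

\subsection{Proof of Proposition \ref{pro-rs}}\label{pf-rs}

\begin{proof}
For every measurable set $E$,
\[
\Pb[\,i\text{ is accepted},\ (S_i,R_i)\in E\,]=\Eb[w(S_i,A_i)\one_E(S_i,R_i)]/B=P^{\pi_e}(E)/B.
\]
So each pair is accepted with probability $1/B$ and has law $P^{\pi_e}$ given acceptance. The quadruples $(S_i,A_i,R_i,V_i)$ are independent, and remain so when each is conditioned on its own acceptance or rejection.
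\end{proof}

\subsection{Proof of Lemma \ref{lem-bin}}\label{pf-lem}

\begin{proof}
For \eqref{eq-atom}, add one more trial. Let $\xi_1,\dots,\xi_{m+1}$ be i.i.d.\ Bernoulli$(u)$ with sum $Z$, and let $I=\one\{Z>j\}$. Switching $\xi_i$ from $0$ to $1$ raises $I$ exactly when the other $m$ trials sum to $j$. Hence $\Cov(\xi_i,I)=u(1-u)\Pb[X_u=j]$. Summing over $i$ and applying the Cauchy--Schwarz inequality,
\[
(m+1)u(1-u)\,\Pb[X_u=j]=\Cov(Z,I)\le\tfrac12\sqrt{(m+1)u(1-u)}.
\]

For \eqref{eq-prod}, take $X_u$ and $X_v$ independent. Put $\alpha=\sqrt{v(1-u)}$ and $\beta=\sqrt{u(1-v)}<\alpha$. Then $X_u-X_v$ is a sum of $m$ independent steps, equal to $-1$ with probability $\alpha^2$, to $1$ with probability $\beta^2$, and to $0$ otherwise. By Markov's inequality,
\[
\Pb[X_u\ge j]\,\Pb[X_v\le j]\le\Pb[X_u\ge X_v]\le\Eb(\alpha/\beta)^{X_u-X_v}=\big(1-(\alpha-\beta)^2\big)^m.
\]
Finally $\alpha+\beta\le\frac{v+1-u}2+\frac{u+1-v}2=1$, so $\alpha-\beta\ge\alpha^2-\beta^2=v-u$.
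\end{proof}

\subsection{Proof of Theorem \ref{thm-main}}\label{pf-main}

\begin{proof}
\emph{The sample size.} For $0\le y<1$, Bernoulli's inequality gives $(1-y)^M\le(1-y)^{\gamma N}\le(1-\gamma y)^N$. Since $N\sim\Bin(n,1/B)$,
\begin{equation}\label{eq-pgf}
\Eb(1-y)^M\le(1-\gamma y/B)^n\le e^{-\nu y}.
\end{equation}
Integrating over $y$ gives $\Eb[1/(M+1)]\le1/\nu$. Taking $y=1/2$ gives $\Pb[M\le1]\le2e^{-\nu/2}$.

\emph{Reduction to uniform variables.} Let $\Fs$ be generated by the accepted indices, the split and the training set. Given $\Fs$, the quantities $M$, $J$ and $h$ are fixed, and by Proposition \ref{pro-rs} the scores are i.i.d.\ with survival function $G(x)=P^{\pi_e}\{h>x\}$. Moreover $L=G(\tilde\tau)$. The nonincreasing function $Q(u)=\min\{x:G(x)\le u\}$ satisfies
\begin{equation}\label{eq-Q}
Q(u)\le x\iff G(x)\le u\qquad(0<u<1,\ x\in\Rb).
\end{equation}
Without changing the conditional law of the scores, we may therefore take $\tau_i=Q(U_i)$, with $U_i$ i.i.d.\ uniform on $(0,1)$ and independent of $\Fs$. Let $W$ be the $J$-th smallest of $U_1,\dots,U_M$, with $W=0$ if $J=0$, and put $Q(0)=\infty$. Then
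\[
\tilde\tau=Q(W),\qquad L=G(Q(W))\le W,
\]
and $L=W$ if $G$ is continuous. Writing $X_u=\#\{i\le M:U_i\le u\}$, which is $\Bin(M,u)$ given $\Fs$, we have $\{W\le u\}=\{X_u\ge J\}$. Definition \eqref{eq-J} now reads
\begin{equation}\label{eq-two}
\Pb[X_\epsilon\ge J\mid\Fs]\ge1-\delta,\qquad\Pb[X_\epsilon\le J\mid\Fs]>\delta.
\end{equation}

\emph{The three bounds.} The first inequality in \eqref{eq-two} gives $\Pb[L\le\epsilon]\ge\Pb[W\le\epsilon]\ge1-\delta$, which is \eqref{eq-a}. The second, together with \eqref{eq-atom} and Jensen's inequality, gives
\begin{align*}
\Pb[W\le\epsilon]&=\Pb[X_\epsilon>J]+\Pb[X_\epsilon=J]\\
&<1-\delta+\Eb\frac1{2\sqrt{(M+1)\epsilon(1-\epsilon)}}\le1-\delta+\frac1{2\sqrt{\nu\epsilon(1-\epsilon)}}.
\end{align*}
Together with \eqref{eq-prod} and \eqref{eq-pgf}, it also gives
\begin{equation}\label{eq-low}
\delta\,\Pb[W\le\epsilon-\Delta]\le\Eb\big[\Pb[X_{\epsilon-\Delta}\ge J\mid\Fs]\,\Pb[X_\epsilon\le J\mid\Fs]\big]\le\Eb(1-\Delta^2)^M\le e^{-\nu\Delta^2}.
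\end{equation}
Thus $\Pb[\epsilon-\Delta<W\le\epsilon]\ge1-\delta-e^{-\nu\Delta^2}/\delta$.

If the scores are almost surely distinct, then $G$ is almost surely continuous on $\{M\ge2\}$, since an atom would give $\Pb[\tau_1=\tau_2\mid\Fs]>0$. Hence $\Pb[L\ne W]\le\Pb[M\le1]\le2e^{-\nu/2}$, and \eqref{eq-b} and \eqref{eq-c} follow.
\end{proof}

\subsection{Proof of Corollary \ref{cor-wlw}}\label{pf-cor}

\begin{proof}
We use $B/\sqrt{\gamma n}\ge1/\sqrt\nu\ge e^{-\nu/2}$ and $\sqrt{u(1-u)}\le1/2$. They show that the remainder in \eqref{eq-b} is at most $\frac32/\sqrt{\nu\epsilon(1-\epsilon)}$, which is less than $C_1/\sqrt n$.

For the second bound, put $a=\sqrt{\log(1/\delta)/2}$ and $x=\Delta\sqrt\nu$. Since $\sqrt{\gamma\lfloor m_1/\gamma\rfloor}\ge\sqrt{m_1}-1\ge a/\Delta-1$, the three terms of $C_2$ give
\[
\frac{C_2}{\sqrt n}\ge\frac{14}{\sqrt\nu}+\frac{a+1/2}{x}+(1-\delta)\Big(\frac ax-\frac1{\sqrt\nu}\Big)
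>2e^{-\nu/2}+\frac{a+1/2}x+(1-\delta)\frac ax.
\]
If $x\le2a$, this exceeds $\frac12+\frac{1-\delta}2>1-\delta$, so the claimed lower bound is negative. If $x>2a$, then
\[
\frac{e^{-\nu\Delta^2}}\delta=e^{2a^2-x^2}\le e^{-(x-a)^2}\le\frac1x\cdot\frac{a+(x-a)}{1+(x-a)^2}\le\frac{a+1/2}{x},
\]
so the remainder in \eqref{eq-c} is less than $C_2/\sqrt n$.
\end{proof}

\subsection{Proof of Theorem \ref{thm-oracle}}\label{pf-oracle}

\begin{proof}
Keep the notation of Appendix \ref{pf-main}. For $0<\Delta<1-\epsilon$, apply \eqref{eq-prod} with $(u,v)=(\epsilon,\epsilon+\Delta)$ and use the first inequality in \eqref{eq-two}. As in \eqref{eq-low}, this gives $(1-\delta)\Pb[W>\epsilon+\Delta]\le e^{-\nu\Delta^2}$. The two tail bounds show that $W\to\epsilon$ in probability.

Fix $b>0$ and put $\eta_n=\Pb[D_n>b\mid\Fs]$, which tends to zero in mean. Since $|h(S_{n+1},R_{n+1})-T|\le D_n$,
\[
G(2b)\le\Pb[T>b]+\eta_n,\qquad G(-2b)\ge\Pb[T>-b]-\eta_n.
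\]
With probability tending to one, therefore, $G(2b)<W<G(-2b)$, and then $|\tilde\tau|\le2b$ by \eqref{eq-Q}. So $\tilde\tau\to0$ in probability. The symmetric difference has measure at most $2(D_n+|\tilde\tau|)$, which proves the claim.
\end{proof}

\subsection{Proof of Theorem \ref{thm-unknown}}\label{pf-unknown}

\begin{proof}
Condition on $\Ds_1$ and its acceptance variables. We have $\mu>0$, because $\hat w$ is positive wherever $w$ is. By the computation in Appendix \ref{pf-rs}, the calibration size is $M\sim\Bin(\lceil\gamma n\rceil,\mu/\hat B)$, and given their indices the calibration pairs are i.i.d.\ with law $\hat P(E)=\Eb_1[\hat w\one_E]/\mu$. Thus \eqref{eq-pgf} holds with $\hat\nu$ in place of $\nu$. Appendix \ref{pf-main} then gives \eqref{eq-a} and, for distinct scores, \eqref{eq-c}, with $\hat\nu$ and with the miscoverage measured under $\hat P$.

For every measurable $E$ we have $\Eb_1[\hat w(\one_E-\hat P(E))]=0$, and so
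\[
|P^{\pi_e}(E)-\hat P(E)|=\big|\Eb_1\big[(w-\hat w)(\one_E-\hat P(E))\big]\big|\le\Delta_w.
\]
The two miscoverages therefore differ by at most $\Delta_w$. Averaging over the conditioning completes the proof.
\end{proof}

\end{document}
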